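# Optimal Memory Length and Hardness of Planning in Low-Rank POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation learning for $\gamma$-observable POMDPs with rank-$d$ transitions replaces the history by a window of length $L$, at a cost exponential in $L$. Guo et al. (2023) use $L=O(\gamma^{-4}\log(d/\epsilon))$ for error $\epsilon$. We determine how far this can be lowered. If observability holds for all beliefs, as they assume, the dependence on the rank can be removed. If it holds on the range of the transition operator, as in future-sufficient low-rank POMDPs, it cannot. We construct an example that needs a window of length $(1-o(1))\ln\ln d/\mathrm{Ent}(\gamma)$, where $\mathrm{Ent}(\gamma)$ is the entropy of the geometric distribution with ratio $\gamma$, and we prove an upper bound with the same leading constant. Under Gap-ETH, planning in this class at constant accuracy and horizon $O(\log\log n)$ takes time $n^{\Theta(\log\log n)}$ on inputs of size $n$.

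## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) sees only noisy signals of the state, so its best action may depend on its whole history. A common remedy is to keep the last $L$ observations and actions and treat this window as the state of an MDP. Exploration and planning in that MDP cost an amount exponential in $L$, which makes the window length the central parameter of the approach.

Short windows suffice when the sensor is *$\gamma$-observable*, meaning that it preserves a $\gamma$ fraction of the distance between beliefs. Golowich et al. (2022) proved that $O(\gamma^{-4}\log(S/\epsilon))$ steps suffice with $S$ states. Uehara et al. (2022) replaced $S$ by the rank $d$ of the transitions. Guo et al. (2023, Proposition 1) use this bound to build the low-rank window MDP in which their algorithm PORL² explores and plans.

In a low-rank model, observability can be required in two ways. *Full observability* concerns all beliefs. It forces the sensor to identify the exact state with probability $\Omega(\gamma^2)$, which is a strong demand in a large state space. *Range observability* concerns only the $d$-dimensional space of beliefs that a transition can produce. This weaker form follows from the one-step future-sufficiency condition used in the statistical theory of low-rank POMDPs (Wang et al., 2022; Chen et al., 2022). We ask:

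> *How long must the window be in a low-rank observable POMDP, and how much of that length is due to the rank?*

We answer this for both forms. Under full observability the rank is irrelevant (Theorem 1). Our main result is that under range observability the optimal length is
$$
(1+o(1))\frac{\ln\ln d}{\mathrm{Ent}(\gamma)},\qquad
\mathrm{Ent}(\gamma):=\ln\frac1{1-\gamma}+\frac{\gamma}{1-\gamma}\ln\frac1\gamma
$$
(Theorem 2). For $\gamma=1/2$ this is asymptotically $\frac12\log_2\log_2 d$. The lower bound hides an arbitrary unobserved control problem inside a range-observable POMDP for this many steps. The same example shows that the doubly logarithmic term is unavoidable in the exponent of any planner, whether or not it uses windows (Theorem 3).

| Result | Observability | Window length |
|---|---|---|
| Golowich et al. (2022) | full | $O(\gamma^{-4}\log(S/\epsilon))$ and $O(\gamma^{-2}\log^2(S/\epsilon))$ |
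| Uehara et al. (2022); Guo et al. (2023) | full | $O(\gamma^{-4}\log(d/\epsilon))$ |
| Theorem 1 | full | $\Theta(\gamma^{-2}\log(1/\epsilon))$ |
| Theorem 2 | range | $\Theta\big(\frac{\log\log d}{\gamma\log(1/\gamma)}+\gamma^{-2}\log(1/\epsilon)\big)$ |

*Table 1: Window length for prediction error $\epsilon$. The last two rows are for $\gamma\le1/2$ and $\epsilon\le\gamma/4$.*

## 2 Related Work

**Short memory in POMDPs.** Even-Dar et al. (2007) introduced observability, and their technique gives polynomial forgetting. Sharan et al. (2018) bound the average error of window predictors by an information budget. Golowich et al. (2022) obtained exponential forgetting with a square-root potential and showed that a factor $\gamma^{-2}$ is necessary. We use both the budget and the square-root idea. The forgetting bounds in these works grow at least logarithmically with the number of states.

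The closest recent work is Dobson et al. (2026). They show that a fully observable sensor lets one guess the state with probability $\Omega(\gamma^2)$, a fact close to a theorem of Dor (1975). They deduce a planner with exponent $O(\gamma^{-2}\log(H/\epsilon))$, free of $S$, whose policy uses a statistic of the entire history. Theorem 1 uses their guessing property to obtain a window. Theorem 3 shows that, under Gap-ETH, their guarantee does not extend to range observability.

**Lower bounds and information theory.** Hardness of planning through a hidden clause goes back to Papadimitriou and Tsitsiklis (1987). Golowich et al. (2022) adapted it to observable POMDPs, where the hardness comes from a long horizon or a small error. Our example has constant error and a horizon no longer than the window, up to two steps. Our upper bound uses soft covering and its converse (Wyner, 1975; Han and Verdú, 1993), which turn observability into a statement about information densities.

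## 3 Preliminaries

**Notations.** We write $x^+=\max(x,0)$, $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $\mathbb E[Z;B]=\mathbb E[Z\mathbf 1_B]$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless subscripted. For $\gamma\le1/2$ we have $\mathrm{Ent}(\gamma)=\Theta(\gamma\ln(1/\gamma))$.

**POMDP setting.** The state, action and observation sets $\mathcal S,\mathcal A,\mathcal O$ are finite but arbitrarily large. At step $h\le H$ the agent sees $o_h\sim\mathbb O_h(\cdot\mid s_h)$, earns $r_h(o_h)\in[0,1]$ and chooses $a_h$. Then $s_{h+1}\sim\mathbb P_h(\cdot\mid s_h,a_h)$. A general policy depends on the history $\tau_h=(o_{1:h},a_{1:h-1})$. The belief $b_h(\tau_h)$ is the law of $s_h$ given $\tau_h$.

**Low-rank transition kernel.** Let $E_{h+1}$ be the span of the *transition rows* $\mathbb P_h(\cdot\mid s,a)$. The POMDP has rank $d$ if every $E_h$ has dimension at most $d$. Equivalently, $\mathbb P_h(s'\mid s,a)=\omega_h(s')^\top\psi_h(s,a)$ with features in $\mathbb R^d$.

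**Windows.** The window is $z_h=(o_{h-L+1:h},a_{h-L+1:h-1})$, or the whole history if $h\le L$. An $L$-memory policy draws $a_h$ from a law that depends only on $h$ and $z_h$.

**Definition 1.** A POMDP is *$(L,\epsilon)$-predictable* if there are kernels $\mathbb P^{\mathcal M}_h$ such that, for every general policy $\pi$ and every $h<H$,
$$
\mathbb E^\pi\,\mathrm{TV}\big(\Pr(o_{h+1}=\cdot\mid\tau_h,a_h),\ \mathbb P_h^{\mathcal M}(\cdot\mid z_h,a_h)\big)\le\epsilon .
$$
An *$(L,\epsilon)$-decoder* is a family of maps $\bar b_h$ from windows to beliefs with $\mathbb E^\pi\,\mathrm{TV}(b_h(\tau_h),\bar b_h(z_h))\le\epsilon$ for all $\pi$ and $h$.

Predictability is the conclusion of Proposition 1 of Guo et al. (2023). A decoder implies it by data processing, and the resulting kernel is linear in the $d$-dimensional feature $\phi_h(z,a)=\sum_s\bar b_h(z)(s)\psi_h(s,a)$. Our upper bounds give decoders, and our lower bounds rule out predictability.

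## 4 Warmup: POMDPs with Full Observability

**Assumption 1 (Full observability).** For every $h$ and every $f\in\mathbb R^{\mathcal S}$ with $\mathbf 1^\top f=0$, we have $\|\mathbb O_hf\|_1\ge\gamma\|f\|_1$.

**Theorem 1.** *Let $\gamma,\epsilon\in(0,1/2]$. Every POMDP satisfying Assumption 1, of any rank, has an $(L,\epsilon)$-decoder with $L=O(\gamma^{-2}\ln\frac1{\gamma\epsilon})$. If $\epsilon\le1/8$ and $L<\frac16\gamma^{-2}\ln\frac1\epsilon$, some such POMDP with two states is not $(L,\epsilon)$-predictable.*

**Remark 1 (A different decoder is needed).** Guo et al. start a Bayes filter from a G-optimal design prior. Consider $d$ states that never move, with $\mathbb O(\cdot\mid s)=\gamma e_s+(1-\gamma)e_1$ and true state $1$. That prior is uniform, so the filter gives the true state mass $1/(1+(d-1)(1-\gamma)^L)$. It therefore needs $\Omega(\gamma^{-1}\ln d)$ steps.

## 5 Low-Rank POMDPs with Range Observability

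**Assumption 2 (Range observability).** For every $h\ge2$ and every $f\in E_h$ with $\mathbf 1^\top f=0$, we have $\|\mathbb O_hf\|_1\ge\gamma\|f\|_1$.

Assumption 2 follows from *one-step $(1/\gamma)$-future sufficiency*: the existence of matrices $\mathbb U_h$ with $\|\mathbb U_h\|_{1\to1}\le1$ and $\mathbb U_h\mathbb O_hf=\gamma f$ for all $f\in E_h$. Our example has this stronger property.

### 5.1 The ladder POMDP

A *blind system* has a finite state set $\mathcal X$, an initial law $\nu$, kernels $K_t(\cdot\mid x,a)$ for $t=1,\dots,T+1$, a terminal reward $R:\mathcal X\to[0,1]$, and no observations. Its value is the largest expected reward of a fixed action sequence.

Fix $\gamma\in(0,1)$ and $\kappa>1$. Let $G_1,\dots,G_T$ be independent with $\Pr(G_t=j)=(1-\gamma)\gamma^j$ for $j\ge0$, and put
$$
M=\Big\lfloor \frac{\kappa T\gamma}{1-\gamma}\Big\rfloor,\qquad
W=\Big\{w\in\mathbb Z_{\ge0}^T:\ \sum_t w_t\le M\Big\}.
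$$
The *ladder POMDP* runs one copy of the blind system, called a particle, for each $w\in W$. We number its steps $0,\dots,T+1$.

- **Step $0$.** The state consists of independent particles $x_w\sim\nu$, all of them *live*. The observation is the whole state (*open start*) or a constant (*blank start*).
- **Steps $t=1,\dots,T$.** The transition discards the particles that are not live and moves each live one independently by $K_t(\cdot\mid x_w,a_{t-1})$. It sets $J_t=\min(G_t,b+1)$, where $b=M-\sum_{i<t}J_i$.
  - The state consists of $J_{1:t}$ and the moved particles with $w_t\le J_t$.
  - The observation consists of $J_{1:t}$ and those with $w_t<J_t$.
  - Those with $w_t=J_t$ remain live.
- **Overflow.** If $J_t=b+1$, no particle remains live. The next state is an absorbing, observed sink with no reward.
- **Step $T+1$.** If there was no overflow, the run *survives* and the only live particle has $w=J_{1:T}$. It moves by $K_{T+1}(\cdot\mid x_w,a_T)$, becomes the state, is observed, and pays $R$. There are no other rewards.

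The observation on rung $J_t=j+1$ shows exactly what the state would have held on rung $j$, and it is at least $\gamma$ times as likely. This makes the model range observable, although the live particles are never shown.

**Lemma 1.** *The ladder POMDP has the following properties.*

1. *It has at most $(3|\mathcal X|)^{|W|}$ states per step, and $|W|\le e^{\kappa T\,\mathrm{Ent}(\gamma)}$.*
2. *It is one-step $(1/\gamma)$-future sufficient.*
3. *The survival probability $p$ does not depend on the policy. It is at least $1-1/\kappa$ and tends to $1$ as $T\to\infty$.*
4. *With a blank start, the optimal value is $p$ times the value of the blind system.*

### 5.2 Memory length and planning

Let $L^\star(d,\gamma,\epsilon)$ be the least $L\ge1$ such that every rank-$d$ POMDP satisfying Assumption 2, of any horizon, is $(L,\epsilon)$-predictable.

**Theorem 2 (Optimal memory length).**

1. *For every fixed $\gamma\in(0,1)$ and $\epsilon\in(0,1/2)$,*
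$$
\lim_{d\to\infty}\frac{L^\star(d,\gamma,\epsilon)}{\ln\ln d}=\frac1{\mathrm{Ent}(\gamma)}.
$$
2. *For $d\ge3$ and $\gamma,\epsilon\in(0,1/2]$, every rank-$d$ POMDP satisfying Assumption 2 has an $(L,\epsilon)$-decoder with*
$$
L=O\Big(\frac{\ln\ln d}{\mathrm{Ent}(\gamma)}+\frac1{\gamma^2}\ln\frac1{\gamma\epsilon}\Big).\tag{1}
$$
*If $\epsilon\le\gamma/4$, then $L^\star(d,\gamma,\epsilon)$ is of exactly this order.*

The lower bound also holds for control. In the example, a general policy earns $1-o(1)$, while policies with a window shorter by any constant factor earn at most $1/2$.

For planning, the input is a POMDP given by rational tables of total size $n$.

**Theorem 3 (Planning).** *Fix a rational $\gamma\in(0,1/2]$ and consider POMDPs satisfying Assumption 2.*

1. *An $\epsilon$-optimal policy, and the optimal value to within $\epsilon$, can be computed in time $n^{O(L)}$, where $L$ is given by (1) at accuracy $\epsilon/(2H^2)$. For constant $\epsilon$, $H=(\ln n)^{o(1)}$ and large $n$, this is $n^{O(\ln\ln n/\mathrm{Ent}(\gamma))}$.*
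2. *Under Gap-ETH there are absolute constants $c_1,\epsilon_0>0$ such that no algorithm estimates the optimal value to within $\epsilon_0$ in time $n^{c_1\ln\ln n/\mathrm{Ent}(\gamma)}$. This holds even when the total reward lies in $[0,1]$ and $H=O_\gamma(\ln\ln n)$.*

**Remark 2 (Computation).** Under Assumption 1, the regime of part 2 can be solved in time $n^{O_\gamma(\ln\ln\ln n)}$ (Dobson et al., 2026). The two forms of observability are therefore computationally different.

## 6 Highlight of the Analysis

This section states the lemmas behind the upper bounds, under Assumption 2. All proofs are in the appendix.

**Reduction to a prior.** Relabel the steps of the window as $1,\dots,L$. A *scenario* $\theta=(s_0,a_0,\varpi)$ consists of the state and action just before the window and a deterministic rule $\varpi$ for choosing actions inside it. Let $b_\theta(z)$ be the law of $s_L$ given $\theta$ and the window $z$. For a map $\bar b$ from windows to beliefs, put $\mathrm{err}(\theta,\bar b)=\mathbb E[\mathrm{TV}(b_\theta(z),\bar b(z))\mid\theta]$.

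**Lemma 2.** *Suppose that for every window position and every prior on $\theta$, some $\bar b$ has $\mathbb E\,\mathrm{err}(\theta,\bar b)\le\epsilon$. Then an $(L,\epsilon)$-decoder exists.*

Fix a prior. Write $z_{<t}=(o_{1:t-1},a_{1:t-1})$ and $\mathcal F_t=\sigma(\theta,z_{<t},s_{1:t-1})$. The information density is the random variable
$$
\imath(U;V\mid Z)=\ln\frac{\Pr(U,V\mid Z)}{\Pr(U\mid Z)\Pr(V\mid Z)}.
$$
We track what the state and the observation say about the scenario:
$$
X_t=\imath(\theta;s_t\mid z_{<t}),\qquad Y_t=\imath(\theta;o_t\mid z_{<t}).
$$

**Information budget.** The state holds at most about $\ln d$ nats, and whatever is observed is spent.

**Lemma 3.** *For $m\ge0$ and $j<t$,*
$$
\Pr(X_t>X_j-Y_j^++4m)\le4e^{-m}.
$$
*If the rank is $d$, then also $\Pr(X_t>\ln d+m)\le e^{-m}$ for every $t$.*

**Tail transfer.** The upper tail of $Y_t$ is at least $\gamma$ times that of $X_t$, up to a shift. No constant is lost in front of $\gamma$, which is why we obtain the exact leading constant.

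**Lemma 4.** *For every $B\in\mathcal F_t$ and $x,\sigma\ge0$,*
$$
\Pr(B,\ Y_t^++\sigma>x)\ \ge\ \gamma\Pr(B,\ X_t>x)-3e^{-\sigma/3}.
$$

With Hölder's inequality, this shows that a small moment $\alpha$ of the remaining budget shrinks by about $e^{-\alpha\,\mathrm{Ent}(\gamma)}$ per step (Lemma 7). The budget thus falls from $\ln d$ to a small value in about $\ln\ln d/\mathrm{Ent}(\gamma)$ steps.

**Finishing with a Bayes filter.** Once little information remains, an ordinary filter removes it.

**Lemma 5.** *If $L=T+k$ with $k\ge1$, then some $\bar b$ satisfies, for every $x\ge0$,*
$$
\mathbb E\,\mathrm{err}(\theta,\bar b)\le2\Pr(X_{T+1}>x)+3e^{x/2-\gamma^2k/64}.
$$

## 7 Conclusion

The $\log d$ in the window length of low-rank POMDPs disappears under full observability and becomes $\ln\ln d/\mathrm{Ent}(\gamma)$ under range observability. These results concern approximation and planning. They do not by themselves remove $d$ from the exponent of the sample complexity of PORL², whose analysis uses an approximation error polynomially small in $d$.

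## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- F. Chen, Y. Bai and S. Mei (2022). Partially observable RL with B-stability. arXiv:2209.14990.
- I. Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.
- O. Dobson, V. Jog and C. H. M. Shiu (2026). Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.
- L. Dor (1975). On projections in $L_1$. *Ann. of Math.* 102.
- E. Even-Dar, S. Kakade and Y. Mansour (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- N. Golowich, A. Moitra and D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- J. Guo, Z. Li, H. Wang, M. Wang, Z. Yang and X. Zhang (2023). Provably efficient representation learning with tractable planning in low-rank POMDP. arXiv:2306.12356.
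- T. S. Han and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- P. Manurangsi and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- C. Papadimitriou and J. Tsitsiklis (1987). The complexity of Markov decision processes. *Math. Oper. Res.* 12.
- V. Sharan, S. Kakade, P. Liang and G. Valiant (2018). Prediction with a short memory. *STOC*.
- M. Uehara, A. Sekhari, J. Lee, N. Kallus and W. Sun (2022). Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020.
- L. Wang, Q. Cai, Z. Yang and Z. Wang (2022). Embed to control partially observed systems. arXiv:2205.13476.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21.

## A Technical Lemmas

Information densities satisfy the chain rule $\imath(U;V,V'\mid Z)=\imath(U;V\mid Z)+\imath(U;V'\mid V,Z)$. They also satisfy
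$$
\mathbb E\big[e^{-\imath(U;V\mid Z)}\mid U,Z\big]\le1,\quad\text{and hence}\quad\Pr(\imath<-m)\le e^{-m}.\tag{2}
$$
Since $o_t$ is independent of $\theta$ given $(s_t,z_{<t})$, the chain rule gives
$$
X_t-Y_t=\imath(\theta;s_t\mid z_{<t},o_t).\tag{3}
$$
For $f\in E_t$, apply observability to $f-(\mathbf 1^\top f)p$, where $p$ is any transition row. This gives
$$
\|\mathbb O_tf\|_1\ge\gamma\|f\|_1-2|\mathbf 1^\top f|.\tag{4}
$$
Under Assumption 1, (4) holds for all $f$.

### A.1 Proof of Lemma 2

For $h\le L$ the window determines the belief, so let $h>L$. There are finitely many scenarios, and $\mathrm{err}$ is convex and continuous in $\bar b$, which ranges over a compact convex set. By the minimax theorem, one $\bar b$ has $\mathrm{err}(\theta,\bar b)\le\epsilon$ for all $\theta$.

A general policy is a mixture of deterministic ones, so assume it is deterministic. The history before the window determines $a_0$ and $\varpi$, and together with $s_0$ these form a random scenario. By the Markov property, $b_h(\tau_h)=\mathbb E[b_\theta(z_h)\mid\tau_h]$. Convexity of $\mathrm{TV}$ gives
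$$
\mathbb E\,\mathrm{TV}(b_h(\tau_h),\bar b(z_h))\le\mathbb E\,\mathrm{err}(\theta,\bar b)\le\epsilon.\qquad\square
$$

### A.2 Proof of Lemma 3

For $i\ge j$, the pair $(s_i,o_i)$ is independent of $\theta$ given $(s_j,z_{<i})$. Also $a_i$ is a function of $(\theta,z_{<i},o_i)$. The chain rule therefore gives
$$
\begin{aligned}
\imath(\theta;s_j\mid z_{<i},o_i)&=\imath(\theta;s_j\mid z_{<i})-Y_i,\\
\imath(\theta;s_j\mid z_{<i+1})&=\imath(\theta;s_j\mid z_{<i},o_i)-\imath(s_j;a_i\mid z_{<i},o_i),\\
X_t&=\imath(\theta;s_j\mid z_{<t})-\imath(\theta;s_j\mid z_{<t},s_t).
\end{aligned}
$$
Summing, we get $X_t=X_j-Y_j-Z_1-Z_2-Z_3$, where
$$
Z_1=\sum_{j<i<t}Y_i,\qquad Z_2=\sum_{j\le i<t}\imath(s_j;a_i\mid z_{<i},o_i),\qquad Z_3=\imath(\theta;s_j\mid z_{<t},s_t).
$$
Each of these satisfies $\mathbb Ee^{-Z}\le1$. For $Z_3$ this is (2). For $Z_1$, apply (2) successively along the filtration generated by $(\theta,z_{<i})$. For $Z_2$, use the filtration generated by $(s_j,z_{<i},o_i)$. So with probability at least $1-4e^{-m}$, all of $Y_j,Z_1,Z_2,Z_3$ are at least $-m$. This proves the first claim.

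For the second, choose a basis of $E_t$ among the transition rows with determinant of largest absolute value (a barycentric spanner; Awerbuch and Kleinberg, 2008). By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Every mixture of rows is thus at most $d\,\bar p$ entrywise, where $\bar p$ is the average of the basis. Hence $e^{X_t}\le d\,\bar p(s_t)/\Pr(s_t\mid z_{<t})$. The right side has expectation at most $d$, and Markov's inequality finishes the proof. $\square$

### A.3 Proof of Lemma 4

If $x<\sigma$, the left side equals $\Pr(B)$ and there is nothing to prove. Assume $x\ge\sigma$, and condition on $z_{<t}$ throughout.

Let $f_\theta(s)=\Pr(B,s_t=s\mid\theta)$ and $\bar f=\mathbb Ef_\theta$. Since $B\in\mathcal F_t$, each $f_\theta$ is a nonnegative combination of transition rows. Draw $\theta_1,\dots,\theta_n$ independently from the law of $\theta$ and put
$$
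g=\frac1n\sum_if_{\theta_i}-\bar f\ \in E_t.
$$
The total mass $\mathbf 1^\top g$ is a centered average of $[0,1]$-valued variables, so $\mathbb E|\mathbf 1^\top g|\le1/(2\sqrt n)$.

*Lower bound on $g$.* For $c\ge0$, the map $u\mapsto(u-c)^+$ is superadditive on $[0,\infty)$. So $g^+\ge\frac1n\sum_i(f_{\theta_i}-n\bar f)^+$. On pairs $(\theta,s)$ with $X_t>x$ we have $\bar f(s)\le\Pr(s)\le e^{-x}\Pr(s\mid\theta)$. Keeping only these pairs,
$$
\mathbb E\|g\|_1=2\,\mathbb E\|g^+\|_1\ge2\Pr(B,X_t>x)-2ne^{-x}.
$$

*Upper bound on $\mathbb O_tg$.* Split $\mathbb O_tf_\theta=\Pr(B,o_t=\cdot\mid\theta)$ as $u_\theta+v_\theta$, where $u_\theta$ is the part on which $Y_t\le x-\sigma$. Then $u_\theta(o)\le e^{x-\sigma}\Pr(o)$ and $\mathbb Eu_\theta(o)\le\Pr(o)$. So $\operatorname{Var}u_\theta(o)\le e^{x-\sigma}\Pr(o)^2$. Bounding the first part by its standard deviation and the second by the triangle inequality,
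$$
\mathbb E\|\mathbb O_tg\|_1\le\sqrt{e^{x-\sigma}/n}+2\Pr(B,Y_t>x-\sigma).
$$

Combining the two bounds with (4) gives
$$
2\Pr(B,Y_t>x-\sigma)\ge2\gamma\Pr(B,X_t>x)-2ne^{-x}-n^{-1/2}-\sqrt{e^{x-\sigma}/n}.
$$
Take $n=\lceil e^{x-\sigma/3}\rceil$. The three error terms are at most $4e^{-\sigma/3}$, $e^{-\sigma/3}$ and $e^{-\sigma/3}$. $\square$

### A.4 Proof of Lemma 5

**Lemma 6.** *Let $p,p'\in E_t$ be laws for $s_t$, and fix a deterministic action rule. Let $P,P'$ be the resulting laws of the next $k$ observations $z$, starting with $o_t$. Let $D(z)$ be the total variation distance between the two final posteriors. Then*
$$
\sum_z\sqrt{P(z)P'(z)D(z)}\le2e^{-\gamma^2k/64}.
$$

*Proof.* Let a fair coin choose $p$ (heads) or $p'$. At any stage, condition on the observations so far. Put $g=\Pr(\text{heads}\mid\text{current state})$ and $w=\mathbb Eg$, and define
$$
\chi=\mathbb E(g-w)^+,\qquad
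\Psi=\min_{\xi\in[0,1]}\Big(\sqrt{\mathbb E(g-\xi)^+}+\sqrt{\mathbb E(\xi-g)^+}\Big).
$$
The quantity $\chi$ equals $w(1-w)$ times the total variation distance between the state laws given heads and given tails. We have $\chi\le\Psi^2\le4\chi$. The upper bound takes $\xi=w$, and the lower bound uses $2\chi=\mathbb E|g-w|\le2\mathbb E|g-\xi|$.

A transition replaces $g$ by a conditional expectation, so by Jensen's inequality it does not increase $\Psi$.

Now consider an observation $o$, which leaves $g$ unchanged as a function of the state. Let $u,v$ be the two expectations at the optimal $\xi$, and let $u_o,v_o,w_o$ be the versions conditioned on $o$. The two state laws are in the range of the transition, so observability gives
$$
\mathbb E|u_o-u|+\mathbb E|v_o-v|\ge\mathbb E|w_o-w|\ge2\gamma\chi\ge\gamma\Psi^2/2.
$$
By Cauchy–Schwarz and $u\le\Psi^2$,
$$
(\mathbb E|u_o-u|)^2\le\mathbb E(\sqrt{u_o}-\sqrt u)^2\cdot\mathbb E(\sqrt{u_o}+\sqrt u)^2\le8\Psi^3(\sqrt u-\mathbb E\sqrt{u_o}).
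$$
The same holds for $v$. Adding the two gives $8\Psi^3(\Psi-\mathbb E\Psi_o)\ge\gamma^2\Psi^4/8$, so $\mathbb E\Psi_o\le(1-\gamma^2/64)\Psi$. This also holds when $\Psi=0$, since $g$ is then constant.

Initially $\Psi\le1$. At the end, $\mathbb E\Psi\ge\mathbb E\sqrt\chi=\frac12\sum_z\sqrt{PP'D}$. $\square$

To prove Lemma 5, condition on $(\theta,z_{<T+1})$ and put
$$
p=\Pr(s_{T+1}=\cdot\mid\theta,z_{<T+1}),\qquad p'=\Pr(s_{T+1}=\cdot\mid z_{<T+1}).
$$
Let $\bar b$ be the Bayes filter started from $p'$. It is a function of the window, and it is defined almost surely because $p\ll p'$.

Apply Lemma 6 with the action rule of $\theta$. The conditional error is $\sum_zP(z)D(z)$. Since $D\le\sqrt D$, the terms with $P\le2e^xP'$ contribute at most $2\sqrt{2e^x}\,e^{-\gamma^2k/64}$. By data processing, the other terms contribute at most
$$
2\|(P-e^xP')^+\|_1\le2\|(p-e^xp')^+\|_1\le2\Pr(X_{T+1}>x\mid\theta,z_{<T+1}).
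$$
Taking expectations proves the lemma. $\square$

## B Proof of Theorem 1

**Guessing the state.** We include a proof of the guessing property of Dobson et al. (2026). By (4) and $\|\mathbb Of\|_1\ge|\mathbf 1^\top f|$, we have $\|\mathbb Of\|_1\ge\gamma\|f\|_1/3$ for all $f$. Apply this to a prior $w$ multiplied by independent random signs. With Cauchy–Schwarz,
$$
\frac\gamma3\le\sum_o\Big(\sum_sw_s^2\,\mathbb O(o\mid s)^2\Big)^{1/2}\le\Big(\sum_o\max_sw_s\mathbb O(o\mid s)\Big)^{1/2}.
$$
So the Bayes guess succeeds with probability at least $\gamma^2/9$ under every prior. By minimax, some randomized guess from $o$ succeeds with this probability for every state.

**Upper bound.** Put $\delta=\epsilon/5$, $T=\lceil9\gamma^{-2}\ln(1/\delta)\rceil$ and $m=\ln(5T/\delta)$. At each step $j\le T$, make such a guess with fresh randomness. All guesses fail with probability at most $\delta$.

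Given $(z_{<j},o_j)$, the guess is independent of $s_j$. So the probability that it is correct while $\Pr(s_j\mid z_{<j},o_j)<e^{-m}$ is at most $e^{-m}$. Outside this event, a correct guess implies $X_j-Y_j\le m$, by (3). Lemma 3 now gives
$$
\Pr(X_{T+1}>5m)\le\delta+5Te^{-m}=2\delta.
$$
Lemma 5 with $k=O(m/\gamma^2)$ gives average error at most $5\delta$, and Lemma 2 gives the decoder.

**Lower bound.** We use the standard noisy-bit example (compare Golowich et al., 2022). A uniform static bit is shown exactly, then shown $L$ times with flip probability $(1-\gamma)/2$, and then shown exactly again. Assumption 1 holds, and the history determines the last observation.

The window contains only the noisy copies. Let $P,P'$ be their laws given the two values of the bit. Any predictor has error at least
$$
\tfrac12\sum\min(P,P')\ge\tfrac14\Big(\sum\sqrt{PP'}\Big)^2=\tfrac14(1-\gamma^2)^L\ge\tfrac14e^{-2\gamma^2L}.
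$$
For $L<\frac16\gamma^{-2}\ln\frac1\epsilon$ and $\epsilon\le1/8$, this exceeds $\frac14\epsilon^{1/3}\ge\epsilon$. $\square$

## C Proof of Theorem 2

### C.1 Proof of Lemma 1

Formally, $\mathcal S$ is the union of the states of all steps, and a state belonging to the wrong step moves to the sink. The rank is then at most the number of states per step.

*Part 1.* The sequence $J_{1:t}$ has at most $|W|$ values without overflow and at most $|W|$ with overflow. So a step has at most $2|W||\mathcal X|^{|W|}+1\le(3|\mathcal X|)^{|W|}$ states. By the binomial theorem,
$$
|W|=\binom{T+M}M\le(1-\gamma)^{-T}\gamma^{-M}\le e^{\kappa T\,\mathrm{Ent}(\gamma)}.
$$

*Part 2.* Step $T+1$ is fully observed, so let $t\le T$. Fix a transition row that does not go to the sink. It determines $J_{1:t-1}$ and $b$. Let $g_j$ be the joint law of the moved particles with $w_t\le j$.

The row puts the measure $(1-\gamma)\gamma^jg_j$ on rung $j\le b$, and $\gamma^{b+1}g_b$ on rung $b+1$. Its image under $\mathbb O_t$ puts $(1-\gamma)\gamma^{j+1}g_j$ on rung $j+1\le b$, and $\gamma^{b+1}g_b$ on rung $b+1$.

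Define $\mathbb U_t$ to keep $J_{1:t-1}$ and the displayed particles, and to act on rungs as follows:

- rung $0$ goes to the zero vector;
- rung $j+1$, for $0\le j<b$, goes to rung $j$;
- rung $b+1$ goes to rungs $b$ and $b+1$, with weights $1-\gamma$ and $\gamma$.

The sink observation goes to $\gamma$ times the sink. Then $\|\mathbb U_t\|_{1\to1}\le1$, and $\mathbb U_t\mathbb O_tf=\gamma f$ for every row $f$. By linearity this holds on $E_t$.

*Part 3.* The run survives exactly when $\sum_tG_t\le M$. Since $\mathbb EG_t=\gamma/(1-\gamma)$, the claims follow from Markov's inequality and the law of large numbers.

*Part 4.* Draw $G=G_{1:T}$ and the randomness of each particle in advance, independently. Condition on a value $G\in W$. The particle $w=G$ appears in none of $o_1,\dots,o_T$. With a blank start, the actions $a_{0:T}$ are therefore independent of its randomness. So the conditional expected reward is at most the value of the blind system, and the best fixed action sequence attains it. $\square$

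### C.2 Lower bounds

Take $\mathcal X=\{0,1,\dagger\}$ and $\mathcal A=\{0,1\}$, with a uniform bit as the initial state. For $t\le T$, action $0$ leaves the particle unchanged and action $1$ sends it to $\dagger$. The last kernel sends $x$ to $\mathbf 1\{x=a\}$, and the reward is $R(x)=\mathbf 1\{x=1\}$. Use the open start.

Consider the policy that always plays $0$. On survival, the history determines the surviving bit, through $o_0$ and $J_{1:T}$. If $L\le T$, the window $z_T$ omits $o_0$, and the surviving bit is uniform given $z_T$. So every predictor of $o_{T+1}$ has error at least $p/2$.

For control, a general policy earns $p$. An $L$-memory policy earns nothing unless $a_0=\dots=a_{T-1}=0$, so it cannot store information in its actions. In that case its window is the one just described, and so it earns at most $p/2$.

By Lemma 1, the rank is at most $d$ if
$$
T=\Big\lfloor\frac{\ln\log_9d}{\kappa\,\mathrm{Ent}(\gamma)}\Big\rfloor\ge1.
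$$
Hence $L^\star>T$ whenever $\epsilon<p/2$.

For part 1, $p\to1$ as $d\to\infty$ for every $\kappa>1$. Letting $\kappa\downarrow1$ gives $\liminf L^\star/\ln\ln d\ge1/\mathrm{Ent}(\gamma)$.

For part 2, take $\kappa=2$, so that $p\ge1/2$. Then $L^\star\ge(\ln\ln d-1)/(2\,\mathrm{Ent}(\gamma))$, and this is trivially true if $T<1$. Theorem 1 also gives $L^\star\ge\frac16\gamma^{-2}\ln\frac1\epsilon$. Since $\mathrm{Ent}(\gamma)\ge\gamma$ and $\epsilon\le\gamma/4$, these two bounds together match (1).

### C.3 One step of the upper bound

Fix a step $t$, an integer $N\ge1$ and $\eta\in(0,1)$. Define
$$
\bar X=\min(X_t^+/N,1),\qquad\bar Y=\min(Y_t^+/N,\bar X),\qquad\rho=\min(1,\bar X-\bar Y+\eta),
$$
and put $\zeta_N=4e^{-\eta N/6}$.

**Lemma 7.** *Let $B\in\mathcal F_t$.*

1. *For $\alpha\in(0,1)$, put $q=1/(1-\alpha)$ and $c=(1-\gamma^q)^{-1/q}$. Then*
$$\mathbb E[\rho^\alpha;B]\le c\,(1-\gamma+2\eta^\alpha)\Pr(B)+c\,\zeta_N.$$
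2. *If $\eta=1/8$, then $\mathbb E[\rho;B]\le(1-\gamma/8)\Pr(B)+\zeta_N$.*

*Proof.* Let $\sigma=\eta N/2$ and $x\in[0,1)$. By (2) and (3), $Y_t\le X_t+\sigma$ except with probability $e^{-\sigma}$. When this holds, $Y_t^++\sigma>xN$ implies $\bar Y+\eta>x$. Lemma 4 therefore gives
$$
\Pr(B,\ \bar Y+\eta>x)\ge\gamma\Pr(B,\ \bar X>x)-\zeta_N.\tag{5}
$$

For part 1, put $u=1-\bar Y$ and $v=1-\bar X$, so that $0\le v\le u\le1$. Substitute $x=1-y$ in (5) and integrate against $d(y^\alpha)$ over $(0,1]$:
$$
\mathbb E\big[1-((u-\eta)^+)^\alpha;B\big]\ge\gamma\,\mathbb E[1-v^\alpha;B]-\zeta_N.
$$
Since $y\mapsto y^\alpha$ is subadditive, this implies
$$
\mathbb E[u^\alpha-\gamma v^\alpha;B]\le(1-\gamma+\eta^\alpha)\Pr(B)+\zeta_N.
$$
Hölder's inequality with exponents $1/\alpha$ and $q$ gives
$$
(u-v)^\alpha+c\gamma v^\alpha\le\big(1+(c\gamma)^q\big)^{1/q}u^\alpha=c\,u^\alpha.
$$
Hence $\rho^\alpha\le c(u^\alpha-\gamma v^\alpha)+\eta^\alpha$. As $c\ge1$, part 1 follows.

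For part 2, let $D=\{\bar X\le1/2\}\cup\{\bar Y>3/8\}$. On $D$ we have $\rho\le3/4$. By (5) at $x=1/2$,
$$
2\Pr(B\cap D)\ge\Pr(B,\bar X\le\tfrac12)+\Pr(B,\bar Y>\tfrac38)\ge\gamma\Pr(B)-\zeta_N.
$$
Now use $\mathbb E[\rho;B]\le\Pr(B)-\frac14\Pr(B\cap D)$. $\square$

### C.4 Upper bounds

Let $d\ge3$. Choose $\alpha,\eta\in(0,1)$ with $\lambda:=c(1-\gamma+2\eta^\alpha)<1$. Put $\delta=\epsilon/7$ and
$$
T_1=\Big\lceil\frac{\alpha\ln\ln d+\ln(1/\delta)}{\ln(1/\lambda)}\Big\rceil,\qquad
T_2=\Big\lceil\frac8\gamma\ln\frac1{\eta^2\delta}\Big\rceil,\qquad
T=T_1+T_2,\qquad m=\ln\frac{60cT^2}\delta.
$$
We will show that
$$
\Pr(X_{T+1}>96m)\le3\delta.\tag{6}
$$
Lemmas 5 and 2 then give an $(L,\epsilon)$-decoder with
$$
L=T+O(m/\gamma^2).\tag{7}
$$

**The budget process.** Stage 1 consists of the first $T_1$ steps and uses $(\alpha_1,\eta_1,\lambda_1)=(\alpha,\eta,\lambda)$. Stage 2 consists of the next $T_2$ steps and uses $(\alpha_2,\eta_2,\lambda_2)=(1,\frac18,1-\frac\gamma8)$. Put
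$$
N_1=F_0=\lceil\ln d+m\rceil,\qquad F_i=\frac6{\eta_i}\Big(m+\ln\frac1{\eta_i}\Big)\quad(i=1,2).
$$
In stage $i$, call the budget $N_t$ *active* if $F_i<N_t\le F_{i-1}$. If it is active, set $N_{t+1}=\lfloor\rho N_t\rfloor$, computing $\rho$ with $N=N_t$ and $\eta_i$. Otherwise set $N_{t+1}=N_t$. Each $N_t$ is an $\mathcal F_t$-measurable integer.

**The budget bounds the information.** By Lemma 3, with probability at least $1-6T^2e^{-m}$, we have $X_t\le N_1$ for all $t\le T+1$ and $X_t\le X_j-Y_j^++4m$ for all $j<t\le T+1$. On this event we claim that $X_t\le N_j$ whenever $j\le t\le T+1$.

We argue by induction on $j$, and only active steps need checking. There $X_j\le N_j$ implies $X_j-Y_j^+\le(\bar X-\bar Y)N_j$. Also $\eta_iN_j\ge6m\ge4m+1$. So for $t>j$,
$$
X_t\le\min\{N_j,\ (\bar X-\bar Y)N_j+4m\}\le N_{j+1}.
$$

**The budget shrinks.** In stage $i$, let $\Phi_t=\mathbb E[(N_t/F_i)^{\alpha_i};\ N_t\text{ active}]$. An inactive budget stays inactive during the stage. Applying Lemma 7 to each event $\{N_t=N\}$ gives
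$$
\Phi_{t+1}\le\lambda_i\Phi_t+c\sum_{N>F_i}\frac N{F_i}\,4e^{-\beta N},\qquad\beta=\eta_i/6.
$$
Since $\beta F_i\ge m\ge2$, we have $N/F_i\le e^{\beta(N-F_i)/2}$. The sum is therefore at most $4e^{-\beta F_i}(1+2/\beta)\le52e^{-m}$.

At the start of stage 1, $\Phi\le(F_0/F_1)^\alpha\le(\ln d)^\alpha$. At the start of stage 2, $\Phi\le F_1/F_2\le\eta^{-2}$. By the choice of $T_i$, the budget is still active at the end of stage $i$ with probability at most $\delta+52cT_ie^{-m}$.

If neither stage ends active, then $N_{T+1}\le F_2\le96m$. The total failure probability is at most $2\delta+(52cT+6T^2)e^{-m}\le3\delta$. This proves (6).

**Part 1.** Fix $\gamma,\epsilon,\alpha,\eta$ and let $d\to\infty$. Then $T_2$ is constant and $m=o(\ln\ln d)$. So (7) gives $\limsup L^\star/\ln\ln d\le\alpha/\ln(1/\lambda)$. As $\eta\to0$,
$$
\ln\frac1\lambda\ \longrightarrow\ (1-\alpha)\ln\big(1-\gamma^{1/(1-\alpha)}\big)-\ln(1-\gamma).
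$$
This function of $\alpha$ vanishes at $0$ and has derivative $\mathrm{Ent}(\gamma)$ there. Letting $\alpha\to0$ gives $\limsup L^\star/\ln\ln d\le1/\mathrm{Ent}(\gamma)$.

**Part 2.** Take $\alpha=1/\ln(e/\gamma)$ and $\eta=(\gamma/16)^{1/\alpha}$. Then $\gamma^q=\gamma/e$, so $c\le(1-\gamma/e)^{-1}\le2$ and $c(1-\gamma)\le1-\gamma/2$. Hence $\lambda\le1-\gamma/4$. Also $\ln(1/\eta)=\ln(e/\gamma)\ln(16/\gamma)=O(1/\gamma)$. Therefore
$$
T=O\Big(\frac{\ln\ln d}{\gamma\ln(1/\gamma)}+\frac1{\gamma^2}\ln\frac1\epsilon\Big).
$$
Finally, $\ln T\le\gamma^2T+2\ln(1/\gamma)$, so (7) gives (1). $\square$

## D Proof of Theorem 3

**Upper bound.** Let $\epsilon_1=\epsilon/(2H^2)$, and take $L$ from (1) at accuracy $\epsilon_1$. For each window position, Appendices A.1 and C.4 show that $\min_{\bar b}\max_\theta\mathrm{err}(\theta,\bar b)\le\epsilon_1$.

This minimization is a linear program of size $n^{O(L)}$. For each $(s_0,a_0)$, the maximum over $\varpi$ is a backward recursion on the tree of windows, which sums over observations and maximizes over actions. The value of a leaf $z$, with its actions held fixed, is
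$$
\tfrac12\sum_s\big|\Pr(z,s_L=s\mid s_0,a_0)-\Pr(z\mid s_0,a_0)\,\bar b(z)(s)\big|.
$$
One variable for each absolute value and each node makes all constraints linear.

The solution is an $(L,\epsilon_1)$-decoder, and it defines an MDP $\mathcal M$ on windows. Under any general policy, couple $\mathcal M$ and the POMDP maximally at each step. The observation sequences differ with probability at most $H\epsilon_1$, so the values differ by at most $H^2\epsilon_1=\epsilon/2$. Dynamic programming in $\mathcal M$ takes time $n^{O(L)}$ and returns the required policy and value. The last sentence of part 1 follows from $d\le n$.

**Lower bound.** Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that there are constants $c_0,\beta,C>0$ with the following property. Given a 3-CNF formula with $N$ variables and at most $CN$ clauses, no algorithm running in time $O(2^{c_0N})$ distinguishes a satisfiable formula from one in which every assignment violates a $\beta$ fraction of the clauses.

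Put $T=\lfloor\ln N/(4\,\mathrm{Ent}(\gamma))\rfloor$ and split the variables into $T+1$ nearly equal blocks. The state of the blind system is a uniformly random clause together with a flag, initially $0$. The $t$-th action assigns the $t$-th block, and it sets the flag to $1$ if that assignment satisfies the clause. The reward is the final flag. The value of this system is the largest fraction of clauses that one assignment satisfies.

Build the ladder POMDP with $\kappa=2$ and a blank start. By Lemma 1, $|W|\le\sqrt N$, so each step has at most $(6CN)^{\sqrt N}=2^{o(N/T)}$ states and observations. There are $2^{\lceil N/(T+1)\rceil}$ actions. For large $N$, the tables can be written in time $2^{O(N/T)}$, and their size satisfies
$$
2^{N/(T+1)}\le n\le2^{2N/T}.
$$
Thus $\ln\ln n=(1+o(1))\ln N$ and $H=T+2=O_\gamma(\ln\ln n)$.

The optimal value is $p$ in the satisfiable case and at most $(1-\beta)p$ in the other. Here $p\ge1/2$ is a negative binomial probability that we can compute. An estimate to within $\epsilon_0=\beta/5$ separates the two cases. A running time of $n^{c_1\ln\ln n/\mathrm{Ent}(\gamma)}$ is at most $2^{(8+o(1))c_1N}$, which contradicts Gap-ETH for $c_1=c_0/9$. $\square$
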